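\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Stochastic Gradient Descent in Continuous Time: A Central Limit Theorem for General Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent in continuous time (SGDCT) fits the drift of a diffusion while the diffusion is being observed. Its known central limit theorems require convergence to a nondegenerate minimum and a sufficiently large learning rate. We prove a central limit theorem that requires neither. The model is twice differentiable in its parameters, critical points may be degenerate and non-isolated, and the algorithm need not converge. For the learning rate $C_\alpha/(C_0+t)$, bounded paths have Gaussian fluctuations of size $t^{-1/2}$ around a single random trajectory of deterministic gradient descent, provided only that $1/(2C_\alpha)$ is not an eigenvalue of the Hessian at a limit point. This proviso cannot be dropped. For analytic objective functions and random initialization, we also give a necessary and sufficient condition for the algorithm to approach its own limit at rate $t^{-1/2}$.
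\end{abstract}

\section{Introduction}

Stochastic gradient descent in continuous time (SGDCT) is an online estimation method for stochastic differential equations, introduced by Sirignano and Spiliopoulos \cite{SS17}. In \cite{SS20} they proved that it is asymptotically normal when the objective function has one critical point, that point is a nondegenerate minimum, and the learning rate is large relative to the curvature there. Models with symmetries or redundant parameters violate the first two requirements, and the third involves an unknown quantity. This paper describes the fluctuations of the algorithm without these requirements.

The data are a path of the diffusion
\begin{equation}\label{eq:X}
dX_t=f^*(X_t)\,dt+\sigma\,dW_t
\end{equation}
in $\R^m$, where $W$ is an $m$-dimensional Brownian motion, $\sigma$ is a known matrix and $f^*$ is unknown. Given a model $f(x,\theta)$ with $\theta\in\R^k$ and a learning rate $\alpha_t=C_\alpha/(C_0+t)$, the algorithm is
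\begin{equation}\label{eq:alg}
d\theta_t=\alpha_t\nabla_\theta f(X_t,\theta_t)(\sigma\sigma^\top)^{-1}\big(dX_t-f(X_t,\theta_t)\,dt\big),
\end{equation}
where $\nabla_\theta f$ is a $k\times m$ matrix. Let $\pi$ be the invariant law of $X$, and put
\[
g(x,\theta)=\tfrac12\big|\sigma^{-1}(f(x,\theta)-f^*(x))\big|^2,\qquad
\bar g(\theta)=\int g(x,\theta)\,\pi(dx).
\]
With $b=\nabla_\theta f\,(\sigma\sigma^\top)^{-1}\sigma$, the update is gradient descent for the objective function $\bar g$ with two perturbations:
\begin{equation}\label{eq:dec}
d\theta_t=-\alpha_t\nabla\bar g(\theta_t)\,dt
+\underbrace{\alpha_t\big(\nabla\bar g(\theta_t)-\nabla_\theta g(X_t,\theta_t)\big)dt}_{\text{averaging error}}
+\underbrace{\alpha_t b(X_t,\theta_t)\,dW_t}_{\text{Brownian noise}}.
\end{equation}
We call a solution of the unperturbed equation
\begin{equation}\label{eq:descent}
\dot\vartheta_t=-\alpha_t\nabla\bar g(\vartheta_t),
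\end{equation}
defined for all large $t$, a \emph{descent path}. Critical points are the constant descent paths. The theorem of \cite{SS20} centers $\theta_t$ at a constant one. Allowing all descent paths as centerings removes nearly every assumption on $\bar g$.

\subsection{Contributions of this paper}

Suppose that $\theta_t$ stays bounded and that $1/(2C_\alpha)$ is not an eigenvalue of $\nabla^2\bar g$ at any of its limit points. Theorem \ref{T:main} constructs a random descent path $\vartheta$, unique up to $o(t^{-1/2})$, such that
\[
\sqrt t\,(\theta_t-\vartheta_t)\quad\text{is asymptotically}\quad\mathcal N\big(0,\bar\Sigma(\theta_t)\big),
\]
with an explicit covariance $\bar\Sigma$. Nothing is assumed about the number or the geometry of the critical points. The Hessian may be singular, $C_\alpha$ may be arbitrarily small, and convergence of $\theta_t$ is not assumed. Theorem \ref{T:res} shows that the excluded eigenvalue is a real obstruction. If it occurs at the limit, in a direction that receives noise, then no descent path stays within order $t^{-1/2}$ of $\theta_t$.

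We then ask when $\vartheta_t$ can be replaced by the limit $\theta_\infty$. Theorem \ref{T:MB} shows that it can on a manifold of minima whose normal curvatures exceed $1/(2C_\alpha)$. The limit law includes the directions along the manifold, and both central limit theorems of \cite{SS20} are cases in which the manifold is a point. Theorem \ref{T:iff} supplies the converse. For analytic $\bar g$ and an initial condition with a density, it identifies exactly the event on which $\sqrt t(\theta_t-\theta_\infty)$ is tight, with no nondegeneracy assumption on the noise.

The main difficulty is that there is no fixed point at which to linearize. The Hessian along the path may converge very slowly, or not at all. We linearize along the path itself. Strongly contracting directions are solved forward in time, and the others backward from infinity. This construction depends on the future, so it is carried out path by path, and stochastic integrals are introduced only after their coefficients have been frozen at an earlier time.

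\subsection{Literature Review}

The closest work on SGDCT after \cite{SS20} is that of Bourguin, Dhama and Spiliopoulos \cite{BDS}. They obtain a Wasserstein rate for strongly convex $\bar g$, and their range of learning rates extends to the threshold $1/2$ in place of the threshold $1$ of \cite{SS20}.

In discrete time, Pelletier \cite{Pel} and, for Markovian data, Fort \cite{Fort} prove central limit theorems on the event of convergence to a linearly stable equilibrium. See also \cite{Borkar}, and \cite{KS,ZX} for recent error bounds. Zhang \cite{Zhang} treats critical and small learning rates at such an equilibrium. Thus the threshold $1/2$, the logarithmic normalization at the threshold, and localization to one of several nondegenerate minima are all known. Dereich and Kassing \cite{DK} prove a central limit theorem for the normal component of averaged iterates near a stable manifold. Tadi\'c \cite{Tadic} obtains convergence and upper bounds on its rate for analytic objectives.

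Gaussian fluctuations around a random centering go back to the tail martingale theorem of Heyde \cite{Heyde}. They are known for the superdiffusive elephant random walk \cite{KT}, and for related scalar recursions at a linearly stable point \cite{MRS}. We know of no earlier central limit theorem for arbitrary critical sets, and of no earlier characterization like Theorem \ref{T:iff}.

Several ideas in the proofs come from elsewhere. Bena\"im and Hirsch \cite{BH}, \cite[Section 8]{Benaim} showed that a stochastic approximation follows a single orbit of its mean equation when the noise decays faster than the flow contracts. Our construction imposes no such ordering and resolves the error down to its limit law. It uses the classical Lyapunov--Perron method with slowly varying coefficients \cite{Coppel}. The use of Poisson equations follows \cite{BMP,SS20}. Qiu, Ma, Milzarek and Zhang \cite{QMMZ} use a pathwise Lyapunov--Perron argument to prove saddle avoidance without the usual excitation condition, and Section \ref{S:converse} is in a similar spirit. Its last step is the standard Lyapunov--Schmidt criterion for integrability; compare \cite{AS}.

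\subsection{Organization of Paper}

Section \ref{S:results} states the conditions and results. Section \ref{S:general} proves the general central limit theorem, Section \ref{S:MB} treats manifolds of minima, and Section \ref{S:converse} proves the two converses. Section \ref{S:insights} discusses the covariance and an example. Appendix \ref{A:prelim} contains stability, averaging and martingale estimates, and Appendix \ref{A:conv} proves convergence to the critical set.

\section{Main Results}\label{S:results}

We work with a filtration $(\mathcal F_t)$ satisfying the usual conditions, for which $W$ is a Brownian motion and $(X_0,\theta_0)$ is $\mathcal F_0$-measurable. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the norm of $L^2(\PP)$.

\begin{condition}\label{C:data}
The matrix $\sigma$ is invertible. The function $f^*$ is locally Lipschitz, has at most polynomial growth, and satisfies $f^*(x)\cdot x\to-\infty$ as $|x|\to\infty$. The learning rate is $\alpha_t=C_\alpha/(C_0+t)$ with $C_\alpha,C_0>0$.
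\end{condition}

\begin{condition}\label{C:model}
The function $f$ and its $\theta$-derivatives up to order $\ell$ are jointly continuous and polynomially bounded in $x$, uniformly for $\theta$ in bounded sets.
\end{condition}

Both conditions are in force throughout, with $\ell=2$ unless stated otherwise. Equation \eqref{eq:alg} then has a unique solution up to a possible explosion time. Let $\Omega_{\rm b}$ be the event that the solution is global and bounded, and let $\Omega_{\rm c}$ be the event that it has a finite limit $\theta_\infty$. Let $\mathcal Z=\{\nabla\bar g=0\}$. The following facts are of a familiar kind \cite{SS17,Tadic}. We prove them in the appendices under the present conditions.

\begin{proposition}\label{P:basic}
\begin{enumerate}
\item[(i)] Almost surely on $\Omega_{\rm b}$, $\nabla\bar g(\theta_t)\to0$. If $\bar g$ is real analytic, then $\Omega_{\rm b}=\Omega_{\rm c}$ up to a null set.
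\item[(ii)] Suppose that $|\nabla_\theta f(x,\theta)|\le K(1+|x|)^q(1+|\theta|)$, and that $\theta\cdot\nabla_\theta g(x,\theta)\ge0$ whenever $|\theta|\ge R_0$, for some constants $K,q,R_0$. Then $\PP(\Omega_{\rm b})=1$.
\end{enumerate}
\end{proposition}

Let $\mathcal L$ be the generator of $X$, and let $v(\cdot,\theta)$ be the centered solution of $\mathcal Lv=\nabla\bar g-\nabla_\theta g$ given in Appendix \ref{A:Poisson}. The effective noise and its covariance are
\[
\zeta=b-\nabla_xv\,\sigma,\qquad \bar h(\theta)=\int\zeta\zeta^\top(x,\theta)\,\pi(dx).
\]
Call $\theta$ \emph{resonant} if $1/(2C_\alpha)$ is an eigenvalue of $\nabla^2\bar g(\theta)$. At a non-resonant point, take orthonormal eigenvectors $u_i$ of $\nabla^2\bar g(\theta)$ with eigenvalues $\lambda_i$, and define
\begin{equation}\label{eq:Sigma}
u_i^\top\bar\Sigma(\theta)u_j=
\begin{cases}
\dfrac{C_\alpha^2\,u_i^\top\bar h(\theta)u_j}{|C_\alpha(\lambda_i+\lambda_j)-1|}&\text{if }(2C_\alpha\lambda_i-1)(2C_\alpha\lambda_j-1)>0,\\[3mm]
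0&\text{otherwise.}
\end{cases}
\end{equation}
At resonant points put $\bar\Sigma=0$.

Given random vectors $U_t$, random covariance matrices $V_t$ and an event $E$, we write $U_t\approx\mathcal N(0,V_t)$ on $E$ if
\[
\lim_{t\to\infty}\E\Big[Z\mathbf 1_E\big(e^{i\xi\cdot U_t}-e^{-\xi^\top V_t\xi/2}\big)\Big]=0
\]
for every $\xi\in\R^k$ and every bounded random variable $Z$. When $V_t\to V$ on $E$, this is stable convergence on $E$ to $V^{1/2}\mathcal N$, where $\mathcal N$ is an independent standard Gaussian vector. We call $U_t$ \emph{tight on} $E$, and write $U_t=O_P(1)$, if $\lim_{K\to\infty}\limsup_{t\to\infty}\PP(E\cap\{|U_t|>K\})=0$.

\begin{theorem}\label{T:main}
Let $\Omega_{\rm nr}$ be the event that $\theta_t$ is bounded and has no resonant limit point. There is a measurable process $\vartheta$ which, almost surely on $\Omega_{\rm nr}$, is a descent path satisfying
\begin{equation}\label{eq:close}
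|\theta_t-\vartheta_t|=O(t^{-1/2+\varepsilon})\quad\text{for every }\varepsilon>0.
\end{equation}
On this event, any two descent paths satisfying \eqref{eq:close} differ by $o(t^{-1/2})$, and
\[
\sqrt t\,(\theta_t-\vartheta_t)\approx\mathcal N\big(0,\bar\Sigma(\theta_t)\big)\quad\text{on }\Omega_{\rm nr}.
\]
\end{theorem}

If $\mathcal Z$ is countable, then $\Omega_{\rm nr}=\Omega_{\rm b}$ for all but countably many $C_\alpha$. If $\mathcal Z$ is any compact set, the same holds for all small $C_\alpha$.

A point $p\in\mathcal Z$ is a \emph{Morse--Bott minimum} if $\nabla^2\bar g(p)\ge0$ and $\mathcal Z$ is, near $p$, a $C^1$ submanifold whose tangent space at $p$ is $\ker\nabla^2\bar g(p)$. Let $\Omega_{\rm MB}$ be the event that $\theta_t$ converges to such a point. On $\Omega_{\rm MB}$, let $\mu$ be the smallest nonzero eigenvalue of $C_\alpha\nabla^2\bar g(\theta_\infty)$, with $\mu=\infty$ if there is none. On $\Omega_{\rm c}$, let $\Pi$ be the orthogonal projection onto $\ker(C_\alpha\nabla^2\bar g(\theta_\infty)-\frac12I)$.

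\begin{theorem}\label{T:MB}
\begin{enumerate}
\item[(i)] On $\Omega_{\rm MB}\cap\{\mu>1/2\}$,
\[
\sqrt t\,(\theta_t-\theta_\infty)\approx\mathcal N\big(0,\bar\Sigma(\theta_\infty)\big).
\]
\item[(ii)] Let $\ell=3$. On $\Omega_{\rm MB}\cap\{\mu=1/2\}$,
\[
\sqrt{t/\log t}\,(\theta_t-\theta_\infty)\approx\mathcal N\big(0,C_\alpha^2\Pi\bar h(\theta_\infty)\Pi\big).
\]
On the part of this event where $\Pi\bar h(\theta_\infty)\Pi=0$, the family $\sqrt t(\theta_t-\theta_\infty)$ is tight.
\end{enumerate}
\end{theorem}

The hypotheses of either central limit theorem in \cite{SS20} imply those of Proposition \ref{P:basic}(ii), and they make $\mathcal Z$ a single nondegenerate minimum with $\mu>1$. Part (i) therefore recovers both theorems. Polynomial growth of $f^*$ is implicit there, in the bounds for the Poisson equation. In that setting \eqref{eq:Sigma} is the eigenvector formula of \cite{SS20}; the integral form printed there has a misprint, noted in \cite{BDS}.

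The remaining results are converses.

\begin{theorem}\label{T:res}
Let $E\subset\Omega_{\rm c}$ be an event and let $\vartheta$ be any random descent path. If $\sqrt t(\theta_t-\vartheta_t)$ is tight on $E$, then $\Pi\bar h(\theta_\infty)\Pi=0$ almost surely on $E$.
\end{theorem}

Hence, on convergent paths with $\bar h(\theta_\infty)>0$, a $\sqrt t$-central limit theorem around some descent path holds if and only if $\theta_\infty$ is non-resonant.

\begin{condition}\label{C:init}
The conditional law of $\theta_0$ given $X_0$ is almost surely absolutely continuous.
\end{condition}

\begin{theorem}\label{T:iff}
Let $\ell=3$, let $\bar g$ be real analytic, and assume Condition \ref{C:init}. For an event $E\subset\Omega_{\rm b}$, the family $\sqrt t(\theta_t-\theta_\infty)$ is tight on $E$ if and only if, almost surely on $E$,
\[
\theta_\infty\text{ is a Morse--Bott minimum},\qquad \mu\ge\tfrac12,\qquad \Pi\bar h(\theta_\infty)\Pi=0.
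\]
The last requirement is automatic when $\mu>1/2$.
\end{theorem}

We close this section with reductions used in the proofs. The letter $K$ denotes a finite constant whose value may vary. In pathwise estimates it may depend on the path. Write $c=C_\alpha$, shift the time origin so that $\alpha_t=c/t$, and fix an integer $s_0\ge0$ with $t_0=e^{s_0}\ge C_0$. We keep the notation $X_0,\theta_0$ for the initial values.

The event $\Omega_{\rm b}$ is the union of the events $\{|X_0|\le n,\ \sup_t|\theta_t|\le n\}$, and it suffices to argue on each of them. We condition on $|X_0|\le n$ and multiply $f$ by a smooth compactly supported function of $\theta$ that equals $1$ for $|\theta|\le n+1$. On the event in question, this changes neither the path nor the functions $\bar g,\bar h$ near it. Analyticity will only be used near limit points of the path. Except in Appendix \ref{A:stab}, we therefore assume that $X_0$ is bounded and that $f(x,\theta)=0$ for large $|\theta|$. Every path is then bounded, and $\bar h$ is bounded and Lipschitz.

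Finally, we use logarithmic time:
\[
z_s=\theta_{e^s},\qquad \mathcal G_s=\mathcal F_{e^s},\qquad F=-c\nabla\bar g,\qquad A=c\nabla^2\bar g.
\]
Descent paths become solutions of $\dot\phi=F(\phi)$. The functions $F$ and $A$ are bounded and uniformly continuous, and $A$ is Lipschitz if $\ell=3$.

\section{Proof of Central Limit Theorem in the general case}\label{S:general}

The proof uses two lemmas, which are established at the end of the section. The first describes the total perturbation $\rho_s$ that the algorithm receives after time $s$.

\begin{lemma}\label{L:noise}
There are a continuous process $\rho$ and a continuous $(\mathcal G_s)$-martingale $M$ on $[s_0,\infty)$, with $M_{s_0}=0$, having the following properties.
\begin{enumerate}
\item[(a)] The path $z+\rho$ is $C^1$ with derivative $F(z_s)$, and $\|\sup_{r\ge s}|\rho_r|\|_2\le Ke^{-s/2}$.
\item[(b)] $\E|M_{s'}-M_s|^2\le K|s'-s|$, and $\tilde R_s=\int_s^\infty e^{(s-r)/2}dM_r$ satisfies
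\[
\|e^{s/2}\rho_s-\tilde R_s\|_2\le Ke^{-s/2}.
\]
\item[(c)] $\langle M\rangle_s=c^2\int_{s_0}^s\bar h(z_r)\,dr+\Gamma_s$, where $\Gamma_s$ has a limit $\Gamma_\infty$ and
\[
\Big\|\sup_{r\ge s}|\Gamma_r-\Gamma_\infty|\Big\|_2\le Ke^{-s/2}.
\]
\end{enumerate}
In particular, almost surely, $|\rho_s|+|\Gamma_s-\Gamma_\infty|=O(e^{-\gamma s})$ for every $\gamma<1/2$.
\end{lemma}

Note that $\sup_s\|\tilde R_s\|_2<\infty$ and that
\begin{equation}\label{eq:Rtilde}
d\tilde R_s=\tfrac12\tilde R_s\,ds-dM_s.
\end{equation}

For an invertible symmetric matrix $B$, let $P_\pm(B)$ be the projections onto its positive and negative spectral subspaces, and let
\[
G_B(\tau)=\begin{cases}e^{-\tau B}P_+(B),&\tau\ge0,\\-e^{-\tau B}P_-(B),&\tau<0.\end{cases}
\]
This function solves $G_B'=-BG_B$ away from $0$ and jumps by $I$ at $0$. If $B$ has no eigenvalue in $(-4\delta,4\delta)$, then $|G_B(\tau)|\le e^{-4\delta|\tau|}$. On bounded sets of such matrices, $B\mapsto G_B$ is uniformly continuous for the norm $\sup_\tau e^{2\delta|\tau|}|G(\tau)|$. Integration in an eigenbasis gives
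\begin{equation}\label{eq:SigmaG}
\bar\Sigma(\theta)=c^2\int_\R G_B(\tau)\bar h(\theta)G_B(\tau)\,d\tau,\qquad B=A(\theta)-\tfrac12I.
\end{equation}
In particular, $\bar\Sigma$ is nonnegative definite and continuous at non-resonant points.

The second lemma is deterministic. A function of $s$ is called \emph{subexponential} if it is $O(e^{\eta s})$ for every $\eta>0$. For a given $\delta>0$, we write
\[
[u]_s=\int_{s_0}^\infty e^{-2\delta|s-r|}|u_r|\,dr.
\]

\begin{lemma}\label{L:shadow}
Let $z,\rho$ be continuous functions with $(z+\rho)'=F(z)$ and $F(z_s)\to0$. Let $0<\delta<\gamma$. Suppose that $R_s=e^{\gamma s}\rho_s$ is subexponential and that $B_s=A(z_s)-\gamma I$ has no eigenvalue in $(-4\delta,4\delta)$ for large $s$. Then $\dot\phi=F(\phi)$ has a solution for which
\[
U_s:=e^{\gamma s}(z_s-\phi_s)=O(e^{\delta s}).
\]
Every such solution satisfies $U_s=\Lambda_s+o(1+[R]_s)$, where
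\begin{equation}\label{eq:Lambda}
\Lambda_s=-R_s+\int_{s_0}^\infty G_{B_s}(s-r)(B_s+\gamma I)R_r\,dr.
\end{equation}
In particular, $U$ is subexponential.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:main}]
Take $\gamma=1/2$. Let $\Omega_\delta$ be the event that $B_s$ has no eigenvalue in $(-4\delta,4\delta)$ for all large $s$. The set of limit points is compact, so $\Omega_{\rm nr}=\bigcup_{j\ge3}\Omega_{1/j}$. We fix $\delta=1/j$ and work on $\Omega_\delta$.

By Proposition \ref{P:basic}(i) and Lemma \ref{L:noise}, Lemma \ref{L:shadow} applies to almost every path. Then $\vartheta_t=\phi_{\log t}$ satisfies \eqref{eq:close}. The construction below is a Picard iteration on $[S,\infty)$, and taking the least admissible integer $S$ makes it measurable. For uniqueness, apply Lemma \ref{L:shadow} with $z$ replaced by one of the two descent paths, with $\rho=0$, and with $\delta/2$ in place of $\delta$. It gives $U_s=o(1)$.

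We turn to the limit law. Since $\sup_s\E[R]_s<\infty$, we have $U_s=\Lambda_s+o_P(1)$. Since $F(z_s)\to0$ and $\rho_s\to0$, we have $\sup_{|r-s|\le L}|z_r-z_s|\to0$ almost surely for every $L$. A diagonal argument gives deterministic $L_s\to\infty$, with $L_s\le s/2$, such that
\begin{equation}\label{eq:window}
\sup_{|r-s|\le L_s}|z_r-z_s|\to0\quad\text{in probability}.
\end{equation}
Put $a=s-L_s$. Let $\hat B=B_a$ if $B_a$ has no eigenvalue in $(-4\delta,4\delta)$, and let $\hat B=4\delta I$ otherwise. The kernel $G=G_{\hat B}$ is $\mathcal G_a$-measurable, and $|G(\tau)|\le e^{-4\delta|\tau|}$ on the whole probability space.

We make three changes in \eqref{eq:Lambda}. Replacing $B_s$ by $\hat B$ costs $o_P(1)[R]_s$ on $\Omega_\delta$, by \eqref{eq:window} and the continuity of $B\mapsto G_B$. Removing the range $r<a$ costs $O(e^{-4\delta L_s})$ in $L^1$. Replacing $R$ by $\tilde R$ costs $O(e^{-a/2})$ in $L^1$, by Lemma \ref{L:noise}(b). Hence
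\[
U_s=-\tilde R_s+\int_a^\infty G(s-r)\big(\hat B+\tfrac12I\big)\tilde R_r\,dr+o_P(1).
\]
The function $r\mapsto G(s-r)$ has finite variation, with derivative $G(s-r)\hat B$ and a jump $-I$ at $r=s$. We may therefore integrate by parts path by path in \eqref{eq:Rtilde}. This gives
\[
U_s=I_s-G(L_s)\tilde R_a+o_P(1)=I_s+o_P(1),\qquad I_s=\int_a^\infty G(s-r)\,dM_r.
\]
Because $G$ is $\mathcal G_a$-measurable, $I_s$ is also an It\^o integral. Its bracket is
\[
c^2\int_a^\infty G(s-r)\bar h(z_r)G(s-r)\,dr+\int_a^\infty G(s-r)\,d\Gamma_r\,G(s-r).
\]
Integration by parts bounds the second term by $K\sup_{r\ge a}|\Gamma_r-\Gamma_\infty|$, which tends to zero. By \eqref{eq:window} and the decay of $G$, the first term is $V_s+o_P(1)$, where
\[
V_s=c^2\int_\R G(\tau)\bar h(z_a)G(\tau)\,d\tau.
\]
These matrices are uniformly bounded and $\mathcal G_a$-measurable. Lemma \ref{L:mart} yields $I_s\approx\mathcal N(0,V_s)$. Finally, \eqref{eq:SigmaG} and \eqref{eq:window} show that $V_s-\bar\Sigma(z_s)\to0$ in probability on $\Omega_\delta$.
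\end{proof}

\subsection{Proof of Lemmas \ref{L:noise} and \ref{L:shadow}}

\begin{proof}[Proof of Lemma \ref{L:noise}]
With all integrands evaluated at $(X_t,\theta_t)$, define
\[
\rho_s=c\int_{e^s}^\infty\frac{\nabla\bar g-\nabla_\theta g}{t}\,dt+c\int_{e^s}^\infty\frac bt\,dW_t,\qquad
M_s=c\int_{t_0}^{e^s}\frac{\zeta}{\sqrt t}\,dW_t.
\]
Apply Lemma \ref{L:avg} with $Y=\theta$ and $H=\nabla\bar g-\nabla_\theta g$. By \eqref{eq:avg2} and Doob's inequality, the improper integrals converge almost surely and satisfy the bound in (a). The equation in (a) is \eqref{eq:dec}. Part (b) follows from the It\^o isometry and from \eqref{eq:avg1} with $T'\to\infty$. Part (c) is \eqref{eq:avg2} for $H=\zeta\zeta^\top-\bar h$, which satisfies \eqref{eq:H} because $\zeta$ does. The almost sure bounds follow from the Borel--Cantelli lemma along integer $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:shadow}]
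Write $\phi_s=z_s+\rho_s-e^{-\gamma s}w_s$, so that $U=w-R$, and put
\[
Q_s(u)=e^{\gamma s}\big(F(z_s)-F(z_s-e^{-\gamma s}u)\big)+A(z_s)u.
\]
The equation $\dot\phi=F(\phi)$ is equivalent to
\begin{equation}\label{eq:w}
\dot w_s=-B_sw_s+(B_s+\gamma I)R_s+Q_s(w_s-R_s).
\end{equation}
We have $Q_s(0)=0$ and $DQ_s(u)=A(z_s)-A(z_s-e^{-\gamma s}u)$. Since $\delta<\gamma$, the Lipschitz constant of $Q_s$ on $\{|u|\le Ke^{\delta s}\}$ tends to zero for each fixed $K$. Below, $\varepsilon_S$ denotes quantities that tend to zero as $S\to\infty$. The oscillation of $z$ on $[s,s+1]$ tends to zero, so $|B_s-B_r|\le\varepsilon_S(1+|s-r|)$ for $r,s\ge S$. Consequently,
\begin{equation}\label{eq:slow}
|B_s-B_r|\,e^{-4\delta|s-r|}\le\varepsilon_Se^{-3\delta|s-r|},\qquad r,s\ge S.
\end{equation}

\emph{Existence.} Consider the Banach space of continuous functions on $[S,\infty)$ with finite norm $\|\psi\|=\sup_{s\ge S}e^{-\delta s}|\psi_s|$. Define
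\begin{align*}
(\mathcal T\psi)_s&=\int_S^\infty G_{B_r}(s-r)\psi_r\,dr,\\
(\mathcal E\psi)_s&=\int_S^\infty(B_s-B_r)G_{B_r}(s-r)\psi_r\,dr.
\end{align*}
Then $\|\mathcal T\|\le1/\delta$, and $\|\mathcal E\|\le\varepsilon_S/\delta$ by \eqref{eq:slow}. Differentiation shows that $w=\mathcal T\psi$ satisfies $\dot w_s+B_sw_s=\psi_s+(\mathcal E\psi)_s$. It therefore solves \eqref{eq:w} if
\[
\psi=-\mathcal E\psi+(B+\gamma I)R+Q(\mathcal T\psi-R).
\]
As $S\to\infty$, we have $\|R\|\to0$. Hence the value of the right side at $\psi=0$ tends to zero, and so does its Lipschitz constant on the ball $\|\psi\|\le\delta$. For large $S$ it is a contraction of this ball. The fixed point gives a solution with $U_s=O(e^{\delta s})$. This solution extends to $[s_0,\infty)$ because $F$ is Lipschitz.

\emph{Expansion.} Take any solution with $U_s=O(e^{\delta s})$, and fix $s\ge S$. As an equation in $r$, \eqref{eq:w} reads
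\[
\dot w_r=-B_sw_r+(B_s+\gamma I)R_r+(B_s-B_r)U_r+Q_r(U_r).
\]
Apply variation of constants from $S$ on the range of $P_+(B_s)$, and from infinity on the range of $P_-(B_s)$. The boundary term at infinity vanishes, since $w_r=O(e^{\delta r})$. By \eqref{eq:slow},
\begin{equation}\label{eq:UL}
|U_s-\Lambda_s|\le K_Se^{-4\delta s}+\varepsilon_S\int_{s_0}^\infty e^{-3\delta|s-r|}|U_r|\,dr,\qquad s\ge S.
\end{equation}
The first term accounts for $G_{B_s}(s-S)w_S$ and for the part of \eqref{eq:Lambda} over $[s_0,S]$. We also have $|\Lambda_s|\le|R_s|+K\int_{s_0}^\infty e^{-3\delta|s-r|}|R_r|\,dr$ for $s\ge S$. By the triangle inequality,
\[
\int_\R e^{-2\delta|s-r|}e^{-3\delta|r-r'|}\,dr\le\frac2\delta\,e^{-2\delta|s-r'|}.
\]
Integrating \eqref{eq:UL} against the kernel that defines $[\,\cdot\,]_s$ thus gives
\[
[U]_s\le K_Se^{-2\delta s}+K[R]_s+\frac{2\varepsilon_S}{\delta}[U]_s.
\]
Here $[U]_s$ is finite, because $U_r=O(e^{\delta r})$. One sufficiently large value of $S$ therefore yields $[U]_s\le K(1+[R]_s)$. Inserting this into \eqref{eq:UL}, now with arbitrary large $S$, gives
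\[
\limsup_{s\to\infty}\frac{|U_s-\Lambda_s|}{1+[R]_s}\le K\varepsilon_S.
\]
Let $S\to\infty$. Both $\Lambda$ and $[R]$ are subexponential, and hence so is $U$.
\end{proof}

\section{Proof of Central Limit Theorem in the Morse--Bott case}\label{S:MB}

Write $p=\theta_\infty$. We first recall why descent paths converge quickly to a Morse--Bott minimum.

\begin{lemma}\label{L:MB}
If a solution of $\dot\phi=F(\phi)$ converges to the Morse--Bott minimum $p$, then $|\phi_s-p|=O(e^{-\nu s})$ for every $\nu\in(0,\mu)$.
\end{lemma}

\begin{proof}
We may assume that $\phi$ is not constant, and then $\mu<\infty$. Let $n_s$ be $\phi_s$ minus a nearest point of $\mathcal Z$. For large $s$, the vector $n_s$ is normal to $\mathcal Z$ at a point that tends to $p$. Hence $|A(p)n_s|\ge(\mu-o(1))|n_s|$. Also $F(\phi_s)=-A(p)n_s+o(|n_s|)$. The component of $F(\phi_s)$ in $\ker A(p)$ is therefore $o(|F(\phi_s)|)$, and
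\[
\frac d{ds}|F(\phi_s)|^2=-2F(\phi_s)^\top A(\phi_s)F(\phi_s)\le-2(\mu-o(1))|F(\phi_s)|^2.
\]
Thus $|\dot\phi_s|=O(e^{-\nu s})$, and integration from $s$ to infinity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:MB}]
If $\mu>1/2$, then $p$ is non-resonant, and Lemma \ref{L:MB} gives $\vartheta_t-p=o(t^{-1/2})$. Part (i) follows from Theorem \ref{T:main}.

Let $\mu=1/2$ and $\ell=3$. Lemma \ref{L:shadow} with $\gamma=2/5$, together with Lemma \ref{L:MB}, gives
\begin{equation}\label{eq:38}
|z_s-p|=O(e^{-3s/8}).
\end{equation}
Put $R_s=e^{s/2}\rho_s$ and $w_s=e^{s/2}(z_s-p)+R_s$, so that $w_s=O(e^{s/8})$. Since $A$ is Lipschitz, \eqref{eq:38} gives
\[
\dot w_s=-\big(A(p)-\tfrac12I\big)w_s+A(p)R_s+O(e^{-s/4}).
\]
Solve this equation from infinity on $\ker A(p)$, and from $s_0$ on the eigenspaces with eigenvalue above $1/2$. For some random $K$ and $\delta>0$ we obtain $|(I-\Pi)w_s|\le K(1+[R]_s)$, which is tight. In the remaining directions, Lemma \ref{L:noise}(b) and \eqref{eq:Rtilde} give
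\[
\Pi w_s=\tfrac12\Pi\int_{s_0}^sR_r\,dr+O(1)=\Pi M_s+O_P(1).
\]
Therefore
\begin{equation}\label{eq:crit}
e^{s/2}(z_s-p)=\Pi M_s+O_P(1).
\end{equation}
Apply Lemma \ref{L:mart} to $s^{-1/2}(M_s-M_{\sqrt s})$, with $a_s=\sqrt s$ and $V_s=c^2\bar h(z_{\sqrt s})$. Its hypothesis holds on $\Omega_{\rm c}$ by Lemma \ref{L:noise}(c). Since $s^{-1/2}M_{\sqrt s}\to0$ in $L^2$, we conclude that $s^{-1/2}M_s$ converges stably on $\Omega_{\rm c}$ to $\mathcal N(0,c^2\bar h(p))$. Stable convergence allows multiplication by the random matrix $\Pi$. This proves the limit law in (ii).

Suppose in addition that $\Pi\bar h(p)\Pi=0$. Let $\beta_j(\lambda)=(1-j|\lambda-\frac12|)_+$. Then $\Pi=\beta_j(A(p))$ for large $j$, so we may fix $j$ and work on the event where this equality holds. The matrices $\Pi_n=\beta_j(A(z_n))$ are adapted. A Lipschitz function on $\R$ acts as a Lipschitz function on symmetric $k\times k$ matrices, so $\Pi_n-\Pi=O(e^{-3n/8})$.

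By \eqref{eq:38} and Lemma \ref{L:noise}(c), the bracket of $\int\Pi_{\lfloor r\rfloor}dM_r$ increases by $O(e^{-3n/8})$ on $[n,n+1]$. This martingale therefore converges almost surely on our event. The series $\sum_n(\Pi-\Pi_n)(M_{n+1}-M_n)$ converges as well, by Lemma \ref{L:noise}(b). Hence $\Pi M_n$ converges and $\Pi M_s=O_P(1)$. Tightness follows from \eqref{eq:crit}.
\end{proof}

\section{Proof of the converse theorems}\label{S:converse}

\begin{proof}[Proof of Theorem \ref{T:res}]
Take $\gamma=1/2$ and $\phi_s=\vartheta_{e^s}$, and use the notation of Lemma \ref{L:shadow} and its proof. Equation \eqref{eq:w}, whose derivation needs no spectral assumption, becomes
\[
(U+R)'_r=-B_rU_r+\tfrac12R_r+Q_r(U_r).
\]
Fix $L>0$. We have $|Q_r(u)|\le K|u|$ and $\sup_{[s,s+L]}|R|=O_P(1)$. Tightness and Gronwall's inequality give $\sup_{[s,s+L]}|U|=O_P(1)$ on $E$. In particular, outside an event whose probability tends to zero, $\phi$ stays during this interval in the region unaffected by the cutoff. It also follows that $\sup_{r\in[s,s+L]}|Q_r(U_r)|=o_P(1)$. Since $\Pi B_r\to0$, integration and \eqref{eq:Rtilde} give
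\[
\Pi(U_{s+L}-U_s)=\Pi(M_{s+L}-M_s)+o_P(1)\quad\text{on }E.
\]
By Lemmas \ref{L:noise}(c) and \ref{L:mart}, the right side converges stably on $E$ to $\sqrt L\,V^{1/2}\mathcal N$, where $V=c^2\Pi\bar h(\theta_\infty)\Pi$. For every $K$, therefore,
\[
\PP\big(E\cap\{\sqrt L\,|V^{1/2}\mathcal N|>2K\}\big)\le2\limsup_{s\to\infty}\PP\big(E\cap\{|U_s|>K\}\big).
\]
Letting $L\to\infty$ and then $K\to\infty$ gives $\PP(E\cap\{V\ne0\})=0$.
\end{proof}

For the rest of the section, let $\ell=3$ and assume Condition \ref{C:init}. For $p\in\mathcal Z$, let $\operatorname{Tan}(p)$ be the set of limits of $(p_j-p)/\varepsilon_j$ with $p_j\in\mathcal Z$ and $\varepsilon_j\downarrow0$. This cone is closed, and it lies in $\ker A(p)$ by Taylor's formula. The next lemma says that convergence at a given rate forces every slower direction to be tangent to the critical set. Its proof is deferred to Section \ref{S:lemmas}.

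\begin{lemma}\label{L:tan}
Fix $\nu\in(0,1/2)$. Almost surely on the event that $z_s$ has a limit $p$ and $|z_s-p|=O(e^{-\nu s})$, the spectral subspace of $A(p)$ for $(-\infty,\nu)$ is contained in $\operatorname{Tan}(p)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:iff}]
The limit $p=\theta_\infty$ exists on $E$ by Proposition \ref{P:basic}(i). Sufficiency follows from Theorem \ref{T:MB}. Suppose that $\sqrt t(\theta_t-p)$ is tight on $E$. Theorem \ref{T:res}, with $\vartheta\equiv p$, gives $\Pi\bar h(p)\Pi=0$.

We next turn tightness into an almost sure bound. For $\nu<1/2$, the quantity $e^{\nu s}|z_s-p|$ tends to zero in probability on $E$. Hence, almost surely on $E$, its lower limit is zero for every $\nu<1/2$. Fix such a path, and take $0<\nu<\gamma<1/2$ with neither number an eigenvalue of $A(p)$. Lemma \ref{L:shadow} provides $\phi$ with $e^{\nu s}|z_s-\phi_s|\to0$. Then $u_s=e^{\nu s}(\phi_s-p)$ satisfies
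\[
\dot u_s=-\big(A(p)-\nu I+o(1)\big)u_s,\qquad \liminf_{s\to\infty}|u_s|=0.
\]
Let $P_\pm=P_\pm(A(p)-\nu I)$ and $q_s=|P_-u_s|^2-|P_+u_s|^2$. For some $\eta>0$ and all large $s$, we have $\dot q_s\ge\eta|u_s|^2$. So $q$ is eventually nondecreasing, its limit is $0$, and $\int^\infty|u_s|^2ds<\infty$. Since $\frac d{ds}|u_s|^2\le K|u_s|^2$, the function $u$ is bounded. We conclude that $|z_s-p|=O(e^{-\nu s})$ for every $\nu<1/2$.

Apply Lemma \ref{L:tan} for all rational $\nu\in(0,1/2)$. Almost surely on $E$, the matrix $A(p)$ has no nonzero eigenvalue below $1/2$, and $\operatorname{Tan}(p)=\ker A(p)$.

It remains to show that $\mathcal Z$ is a manifold near $p$. Let $P_0$ be the projection onto $\ker A(p)$. By the analytic implicit function theorem, the set $\{(I-P_0)F=0\}$ is, near $p$, a graph $\{p+y+\chi(y):y\in\ker A(p)\}$, where $P_0\chi=0$ and $\chi(y)=O(|y|^2)$. The critical set is the part of this graph on which the analytic map $\psi(y)=P_0F(p+y+\chi(y))$ vanishes.

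Suppose that $\psi\not\equiv0$ near $0$, and let $\psi_d$ be its lowest nonzero homogeneous term. Each $y\in\operatorname{Tan}(p)$ is a limit of $y_j/\varepsilon_j$ with $\psi(y_j)=0$. Hence $\psi_d(y)=\lim_j\varepsilon_j^{-d}\psi(y_j)=0$. As $\operatorname{Tan}(p)=\ker A(p)$, this contradicts $\psi_d\ne0$. So $\mathcal Z$ is the whole graph near $p$, and $p$ is a Morse--Bott minimum with $\mu\ge1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{L:tan}}\label{S:lemmas}

We compare $z$ with a second run of the algorithm on the same data. Fix an integer $N\ge s_0$ and a unit vector $\mathbf e$. Let $z^\varepsilon$ be the solution on $[N,\infty)$ with $z_N^\varepsilon=z_N+\varepsilon\mathbf e$. Put
\[
D_s=z_s^\varepsilon-z_s,\qquad \tilde A_s=\int_0^1A(z_s+uD_s)\,du.
\]
We use the following consequence of \cite[Theorem 4.6.5]{Kunita}. If the coefficients of an It\^o equation are predictable random fields whose $C_b^2$ norms are almost surely bounded on compact time intervals, then its solutions form a flow of $C^1$ diffeomorphisms. This applies to \eqref{eq:dec}, and the flow is a measurable function of $(X_0,W)$. In particular, $D_s\ne0$.

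\begin{lemma}\label{L:cont}
For every bounded Borel functional $\Xi$ on $C([N,\infty);\R^k)$, we have $\Xi(z^\varepsilon)\to\Xi(z)$ in probability as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Condition on $(X_0,W)$. Since $W$ is independent of the initial values, $\theta_0$ has a conditional density. Its image $z_N$ under a diffeomorphism then has a density $\varrho$. Let $\Xi'(y)$ be the value of $\Xi$ on the flow line that starts from $y$ at time $N$. The conditional mean of $|\Xi(z^\varepsilon)-\Xi(z)|$ is
\[
\int|\Xi'(y+\varepsilon\mathbf e)-\Xi'(y)|\,\varrho(y)\,dy.
\]
It tends to zero because $\Xi'$ is bounded and translations are continuous in $L^1_{\rm loc}$. Now take expectations.
\end{proof}

\begin{lemma}\label{L:two}
With probability at least $1-Ke^{-(1-2\nu)N}$, where $K$ is deterministic and independent of $N$ and $\varepsilon$,
\begin{equation}\label{eq:two}
\sup_{n\le s\le n+1}\Big|D_s-D_n+\int_n^s\tilde A_rD_r\,dr\Big|\le e^{-\nu n}|D_n|\quad\text{for all integers }n\ge N.
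\end{equation}
\end{lemma}

\begin{proof}
Fix $n$. For $t\ge e^n$, put $\theta'_t=z^\varepsilon_{\log t}$ and $\Delta_t=(\theta'_t-\theta_t)/|D_n|$. Let $K_1=3\exp(\sup|A|)$, and let $\tau$ be the first time at which $|\Delta_t|=K_1$. The drift and diffusion coefficients of $Y_t=(\theta_t,\theta'_t,\Delta_{t\wedge\tau})$ are bounded by $K(1+|X_t|)^q/t$. Since $\ell=3$, Lemma \ref{L:avg} applies on $\{|\Delta|\le K_1\}$ to
\[
H(x,\theta,\theta',\Delta)=\int_0^1\big(\nabla^2\bar g-\nabla_\theta^2g(x,\cdot)\big)\big(\theta+u(\theta'-\theta)\big)\,du\;\Delta.
\]
For $s\le\log\tau$, the vector on the left of \eqref{eq:two}, divided by $|D_n|$, equals
\[
c\int_{e^n}^{e^s}\frac{H(X_t,Y_t)}t\,dt+c\int_{e^n}^{e^s}\frac{b(X_t,\theta'_t)-b(X_t,\theta_t)}{t\,|D_n|}\,dW_t.
\]
By \eqref{eq:avg2} and Doob's inequality, its supremum over $n\le s\le(n+1)\wedge\log\tau$ has $L^2$ norm at most $Ke^{-n/2}$. This supremum is thus at most $e^{-\nu n}$, outside an event of probability $Ke^{-(1-2\nu)n}$. In that case Gronwall's inequality gives $|D_s|\le\frac23K_1|D_n|$ on the same interval, so $\log\tau>n+1$. Sum the exceptional probabilities over $n\ge N$.
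\end{proof}

\begin{proof}[Proof of Lemma \ref{L:tan}]
For a path $y$, let $J_N(y)=\sup_{s\ge N}e^{\nu s}|y_s-y_\infty|$. If $y$ has no limit, set $J_N(y)=\infty$ and $y_\infty=0$. Apply Lemma \ref{L:cont} to the arctangents of $J_N$ and of the coordinates of $y_\infty$. For each $N$ we obtain a deterministic sequence $\varepsilon_j\downarrow0$ along which $J_N(z^{\varepsilon_j})\to J_N(z)$ and $z_\infty^{\varepsilon_j}\to z_\infty$ almost surely. By Lemma \ref{L:two} and Fatou's lemma, \eqref{eq:two} holds for infinitely many $j$ with probability at least $1-Ke^{-(1-2\nu)N}$. By the Borel--Cantelli lemma, almost surely this happens for all large $N$.

Fix a path with these properties and with $J_{s_0}(z)<\infty$. Constants below may depend on the path, but not on $N$ or $\varepsilon$. For each large $N$ there is a sequence $\varepsilon\downarrow0$ along which \eqref{eq:two} holds, the limits $p^\varepsilon=z_\infty^\varepsilon$ exist and tend to $p$, and
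\[
|z_s-p|+|z_s^\varepsilon-p^\varepsilon|\le Ke^{-\nu s},\qquad s\ge N.
\]
Put $D_\infty=p^\varepsilon-p$ and $\tilde A=\int_0^1A(p+uD_\infty)\,du$. This matrix is symmetric, and $|\tilde A_s-\tilde A|\le Ke^{-\nu s}$. By \eqref{eq:two} and Gronwall's inequality,
\begin{equation}\label{eq:rec}
D_{n+1}=e^{-\tilde A}D_n+r_n,\qquad |r_n|\le Ke^{-\nu n}|D_n|,\qquad n\ge N.
\end{equation}
Letting $n\to\infty$ shows that $\tilde AD_\infty=0$. Hence $F(p^\varepsilon)=F(p)-\tilde AD_\infty=0$, that is, $p^\varepsilon\in\mathcal Z$.

Choose $\nu'\in(0,\nu)$ such that $A(p)$ has no eigenvalue in $[\nu',\nu)$. Let $P$ and $\tilde P$ be the spectral projections of $A(p)$ and $\tilde A$ for $(-\infty,\nu']$. Then $\tilde P\to P$ along our sequence, and $\tilde PD_\infty=D_\infty$. Let $D^*=\sup_{n\ge N}|D_n|$, which is finite. Since $|D_n-D_\infty|\le Ke^{-\nu n}$ and $\nu'<\nu$, we may iterate \eqref{eq:rec} backward from infinity on the range of $\tilde P$:
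\begin{equation}\label{eq:back}
|\tilde PD_n-D_\infty|=\Big|\sum_{i\ge n}e^{(i+1-n)\tilde A}\tilde Pr_i\Big|\le Ke^{-\nu N}D^*.
\end{equation}
Forward iteration on the complement gives $|(I-\tilde P)D_n|\le|D_N|+Ke^{-\nu N}D^*$. Combining this with \eqref{eq:back} at times $n$ and $N$ yields
\[
D^*\le2|D_N|+Ke^{-\nu N}D^*.
\]
For large $N$ we get $D^*\le4\varepsilon$. Now \eqref{eq:back} with $n=N$ reads
\[
\Big|\tilde P\mathbf e-\frac{p^\varepsilon-p}{\varepsilon}\Big|\le Ke^{-\nu N}.
\]
Passing to a subsequence in $\varepsilon$, we find a point of $\operatorname{Tan}(p)$ within $Ke^{-\nu N}$ of $P\mathbf e$. Since $N$ is arbitrarily large and the cone is closed, $P\mathbf e\in\operatorname{Tan}(p)$. This holds almost surely for all $\mathbf e$ in a countable dense subset of the sphere. Hence the range of $P$ lies in $\operatorname{Tan}(p)$.
\end{proof}

\section{Convergence Analysis and Insights}\label{S:insights}

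By \eqref{eq:Sigma}, the variance in the direction $u_i$ is $C_\alpha^2u_i^\top\bar hu_i/|2C_\alpha\lambda_i-1|$. The absolute value reflects two mechanisms. If $2C_\alpha\lambda_i>1$, the error at time $t$ comes from recent noise that has not yet been damped. If $2C_\alpha\lambda_i<1$, past noise has been absorbed into the choice of descent path, and the error comes from noise still to arrive. The two groups of directions use disjoint time intervals, which explains the zero blocks of $\bar\Sigma$.

A small learning rate or a flat minimum thus leaves the fluctuations Gaussian, and the slow convergence is carried entirely by the descent path. For an example, take $m=2$, $k=1$, $\sigma=I$ and
\[
f^*(x)=-x,\qquad f(x,\theta)=-x+\big(\theta,\ 1-\theta^2/2\big).
\]
Here $g(x,\theta)=\bar g(\theta)=\frac12+\frac18\theta^4$ and $\bar h(\theta)=1+\theta^2$. Proposition \ref{P:basic} gives $\theta_t\to0$. The Hessian vanishes at $0$, so the results of \cite{SS20,BDS} do not apply for any $C_\alpha$. Theorem \ref{T:main} applies for every $C_\alpha$, and gives
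\[
\sqrt t\,(\theta_t-\vartheta_t)\xrightarrow{\ d\ }\mathcal N(0,C_\alpha^2).
\]
The descent paths are $0$ and $\pm(C_\alpha\log(C_0+t)+\xi)^{-1/2}$ with $\xi\in\R$. Under Condition \ref{C:init}, Theorem \ref{T:iff} excludes $\vartheta\equiv0$, since $0$ is not a Morse--Bott minimum. So $\theta_t$ is of order $(\log t)^{-1/2}$, yet one random sign and one random number determine it up to a Gaussian error of order $t^{-1/2}$.

The results have limits. The path $\vartheta$ generally depends on future data, so it cannot be computed online. The matrix $\bar\Sigma$ may be singular, and we do not identify finer scales in its kernel. We give no error bound for the Gaussian approximation, and no limit law when a limit point is resonant and the path does not converge to a Morse--Bott minimum. The proofs are specific to learning rates of order $1/t$.

\section{Conclusion}

Once SGDCT is centered at a suitable descent path, its asymptotic normality requires no convexity, no isolated minimum and no lower bound on $C_\alpha$. On bounded paths, the only obstruction is a Hessian eigenvalue equal to $1/(2C_\alpha)$ at a limit point. Centering at the limit is much more restrictive. For analytic objective functions and random initialization, and away from resonance, it succeeds exactly at Morse--Bott minima whose nonzero Hessian eigenvalues exceed $1/(2C_\alpha)$.

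\appendix
\section{Preliminary Estimates}\label{A:prelim}

We use the following results of Pardoux and Veretennikov \cite{PV}. Under Condition \ref{C:data}, $X$ has a unique invariant law $\pi$, which has all moments. For every $n$ there are $K,n'$ such that
\begin{equation}\label{eq:PV}
\sup_{t\ge0}\Big(\E_x|X_t|^n+(1+t)^n\big\|\PP_x(X_t\in\cdot)-\pi\big\|_{\rm TV}\Big)\le K(1+|x|)^{n'}.
\end{equation}
If $H$ is continuous and polynomially bounded with $\int H\,d\pi=0$, then the function $u(x)=-\int_0^\infty\E_xH(X_t)\,dt$ belongs to $W^{2,r}_{\rm loc}$ for all $1<r<\infty$, is centered, and solves $\mathcal Lu=H$.

\subsection{Stability}\label{A:stab}

We prove Proposition \ref{P:basic}(ii). By conditioning, assume that $X_0$ is bounded. Let $\Psi(\theta)$ be a smooth nondecreasing function of $|\theta|$ that vanishes for $|\theta|\le R_0+1$ and equals $\log|\theta|$ for large $|\theta|$. Then $\nabla\Psi\cdot\nabla_\theta g\ge0$ and
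\[
|b^\top\nabla\Psi|^2+|b|^2|\nabla^2\Psi|\le K(1+|x|)^{2q}.
\]
By \eqref{eq:PV}, the variable $J=\int\alpha_t^2(1+|X_t|)^{2q}dt$, with the integral taken over all times, is almost surely finite. Up to the explosion time, It\^o's formula bounds $\Psi(\theta_t)$ by $\Psi(\theta_0)+KJ$ plus a continuous local martingale with bracket at most $KJ$. Such a local martingale has bounded paths. Hence $\theta$ is bounded and does not explode.

\subsection{Poisson PDE}\label{A:Poisson}

Suppose that $H$ is as above and $|H(x)|\le(1+|x|)^q$. By \eqref{eq:PV} and the Cauchy--Schwarz inequality, $u$ has a polynomial bound that does not depend on $H$. Apply the interior $W^{2,r}$ estimate \cite[Theorem 9.11]{GT}, with $r>m$, on a ball of radius $(1+|x|)^{-q_0}$ around $x$, where $q_0$ is a growth exponent of $f^*$. After rescaling this ball to unit size, the drift is bounded uniformly in $x$. Sobolev embedding then shows that $u\in C^1$ and
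\begin{equation}\label{eq:ubound}
|u(x)|+|\nabla u(x)|\le K(1+|x|)^{q'},
\end{equation}
where $K,q'$ depend on $q$ but not otherwise on $H$. It\^o's formula holds for $u(X_t)$ in the form due to Krylov \cite[Section 2.10]{Krylov}.

Now let $H(x,y)$ be continuous, centered in $x$ for each $y$ in a closed set $\mathcal Y\subset\R^d$, and such that
\begin{equation}\label{eq:H}
|H(x,y)|+\frac{|H(x,y)-H(x,y')|}{|y-y'|}\le K_0(1+|x|)^q,\qquad y\ne y'.
\end{equation}
Let $u(\cdot,y)$ be the corresponding solution. By linearity and \eqref{eq:ubound}, both $u$ and $\nabla_xu$ satisfy \eqref{eq:H} with other constants. The next lemma needs no derivative of $u$ in $y$.

\begin{lemma}\label{L:avg}
Let $T\ge t_0$. Let $(Y_t)_{t\ge T}$ be a $\mathcal Y$-valued It\^o process whose drift and diffusion coefficients are bounded by $K_0(1+|X_t|)^q/t$. Then
\begin{align}
\sup_{T'\ge T}\Big\|\int_T^{T'}\frac{H(X_t,Y_t)}t\,dt+\int_T^{T'}\frac{\nabla_xu(X_t,Y_t)\sigma}t\,dW_t\Big\|_2&\le\frac KT,\label{eq:avg1}\\
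\Big\|\sup_{T'\ge T}\Big|\int_T^{T'}\frac{H(X_t,Y_t)}t\,dt\Big|\Big\|_2&\le\frac K{\sqrt T}.\label{eq:avg2}
\end{align}
The constant $K$ is independent of $T$, and depends on $H,Y$ only through $K_0$, $q$ and the dimensions.
\end{lemma}

\begin{proof}
Let $T\le a\le a'\le a+1$. By the Burkholder--Davis--Gundy inequality and \eqref{eq:PV}, the $L^4$ norm of $Y_t-Y_a$ is at most $K/a$ for $t\in[a,a']$. It\^o's formula with the parameter frozen gives
\[
\int_a^{a'}H(X_t,Y_a)\,dt+\int_a^{a'}\nabla_xu(X_t,Y_a)\sigma\,dW_t=u(X_{a'},Y_a)-u(X_a,Y_a).
\]
This holds first for countably valued $\mathcal F_a$-measurable parameters, and then for $Y_a$ by the Lipschitz bounds. Divide by $a$. Replace $(1/a,Y_a)$ by $(1/t,Y_t)$ in the integrals, and by $(1/a',Y_{a'})$ in the first term on the right. By H\"older's inequality and the It\^o isometry, each replacement costs at most $K/a^2$ in $L^2$.

Now sum over consecutive intervals of length at most one. The expression inside the norm in \eqref{eq:avg1} equals
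\[
\frac{u(X_{T'},Y_{T'})}{T'}-\frac{u(X_T,Y_T)}T+\sum_jr_j,\qquad \|r_j\|_2\le K(T+j)^{-2}.
\]
This proves \eqref{eq:avg1}.

For \eqref{eq:avg2}, first restrict $T'$ to $T+\{0,1,2,\dots\}$. Doob's inequality controls the stochastic integral, and $\sum_j|r_j|$ controls the remainders. For the boundary terms use
\[
\E\sup_j\frac{|u(X_{T+j},Y_{T+j})|^2}{(T+j)^2}\le\sum_j\frac K{(T+j)^2}\le\frac KT.
\]
The same sum of squares bounds the second moment of $\sup_j\int_{T+j}^{T+j+1}t^{-1}|H(X_t,Y_t)|\,dt$. This covers the remaining values of $T'$.
\end{proof}

\subsection{A martingale limit theorem}

The following is a version of the standard exponential martingale argument.

\begin{lemma}\label{L:mart}
Let $a_s\to\infty$ be deterministic. Let $I_s$ be the terminal value of a continuous $L^2$-bounded $(\mathcal G_r)$-martingale that starts from zero at time $a_s$, and let $\langle I_s\rangle$ be its terminal bracket. Let $V_s$ be uniformly bounded $\mathcal G_{a_s}$-measurable covariance matrices. If $\langle I_s\rangle-V_s\to0$ in probability on an event $E$, then $I_s\approx\mathcal N(0,V_s)$ on $E$.
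\end{lemma}

\begin{proof}
After projecting on $\xi$, we may assume that $I_s$ is scalar and $V_s\le K$. Stop the martingale when its bracket reaches $K+1$. This changes $I_s$ on a subset of $E$ whose probability tends to zero. The variables $Y_s=\exp(iI_s+\frac12\langle I_s\rangle)$ are now uniformly bounded, and $\E[Y_s\mid\mathcal G_{a_s}]=1$. With $Z_s=\E[Z\mathbf 1_E\mid\mathcal G_{a_s}]$, we get
\[
\E\big[Z_se^{-V_s/2}(Y_s-1)\big]=0.
\]
Since $Z_s\to\E[Z\mathbf 1_E\mid\mathcal G_\infty]$ in $L^1$, it follows that $\E[Z\mathbf 1_Ee^{-V_s/2}(Y_s-1)]\to0$. Finally, $e^{-V_s/2}Y_s-e^{iI_s}$ is bounded and tends to zero in probability on $E$.
\end{proof}

\section{Proof of Convergence to the Critical Set}\label{A:conv}

We prove Proposition \ref{P:basic}(i), using only Lemma \ref{L:noise}. Let $y=z+\rho$. For large $s$ we have $|\dot y_s-F(y_s)|\le e^{-s/4}$. Put
\[
\Phi_s=c\bar g(y_s)+2e^{-s/2},\qquad \kappa_s=\big(|F(y_s)|^2+e^{-s/2}\big)^{1/2}.
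\]
Then $\dot\Phi_s\le-\kappa_s^2/2$ and $|\dot y_s|\le2\kappa_s$ for large $s$. Hence $\Phi_s$ eventually decreases strictly to a finite limit $\Phi_\infty$, and $\int^\infty|F(y_s)|^2ds<\infty$. The function $s\mapsto F(y_s)$ is Lipschitz, so it tends to zero. Thus $F(z_s)\to0$.

Suppose that $\bar g$ is analytic near the set of limit points of $y$. This set is compact, and $c\bar g=\Phi_\infty$ on it. By the {\L}ojasiewicz gradient inequality \cite{Loj} and a finite covering, there is $\beta\in(1/2,1)$ such that $|c\bar g-\Phi_\infty|^\beta\le K|F|$ near this set. Therefore $(\Phi_s-\Phi_\infty)^\beta\le K\kappa_s$ for large $s$, and
\[
-\frac d{ds}(\Phi_s-\Phi_\infty)^{1-\beta}\ge\frac{1-\beta}{2K}\,\kappa_s.
\]
It follows that $\int^\infty|\dot y_s|\,ds<\infty$. So $y_s$ converges, and hence so does $z_s$.

\end{document}
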